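\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\NB}{\mathit{NB}}
\newcommand{\Fs}{F_{\sup}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\theoremstyle{plain}
\newtheorem{problem}{Problem}

\begin{document}

\title{Supervisory Control with Event Forcing:\\ A Short Proof of Existence and Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reniers and Cai studied fully observed deterministic plants whose supervisor may force events as well as disable them. They showed that a maximally permissive nonblocking supervisor exists whenever the specification has a nonempty forcibly-controllable sublanguage, and that it can be computed for finite plants and regular specifications. In this paper a short, self-contained proof of that result is given. The plant is restricted to a set of states in such a way that a failure of control shows up as blocking. One proposition about this restriction yields both the existence of the supervisor and the correctness of an algorithm that only removes blocking states. For a finite plant with states $Q$ and events $\Sigma$ whose marking encodes the specification, the algorithm meets the known bound ${\cal O}(|Q|^2|\Sigma|)$.
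\end{abstract}

\begin{IEEEkeywords}
Discrete event systems, forcible events, forcible-controllability, maximal permissiveness, nonblocking.
\end{IEEEkeywords}

\section{Introduction}
\label{section:introduction}

\IEEEPARstart{A}{} supervisor in the theory of Ramadge and Wonham \cite{RW,WR} influences a plant only by disabling controllable events. Reniers and Cai \cite{RC} also let it force certain events, and so preempt uncontrollable ones. Their main result is that a maximally permissive, forcibly-controllable, nonblocking supervisor exists if the specification has a nonempty forcibly-controllable sublanguage, and that it can be computed if the plant is finite and the specification is regular. The purpose of this paper is to prove that result more simply.

In \cite{RC}, the proof has three separate parts.\footnote{All numbering and all comments refer to the arXiv version of \cite{RC}. The journal version was not consulted.} First, the achievable languages are characterized. Second, they are shown to be closed under union. Third, an algorithm is analyzed that alternates between two inner fixpoint computations, for nonblocking states and for bad states, while it updates a transition relation and a set of forcing states. This analysis takes three termination arguments and two inductive invariants. It compares the result with subautomata of the plant, and refers to \cite{Ouedraogo} for the argument that no state is removed needlessly.

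In \cite{GR87,GR88}, Golaszewski and Ramadge treat forced events and general sets of control patterns, and study supervisor existence and closure properties. Their viewpoint shortens the first two parts above. Our proof of Theorem~\ref{thm:solvability} is such a control-pattern argument, and we claim no new idea for it. Closure under union, however, provides only a language, and a further argument is needed to compute a supervisor.

In \cite[Section 3.8]{WC}, forcing is reduced informally to conventional control of a transformed, possibly larger, plant. A proof along this route needs both the correctness of the transformation and the conventional synthesis theorem. Neither is used here.

In \cite{WR}, the supremal controllable sublanguage is obtained as a largest fixpoint. State-based fixpoint formulations of conventional synthesis are given in \cite{ZS,SMS}. The two nested fixpoints of \cite{SMS} are the closest precedent that we know for the form of our algorithm. Repeated removal of the states that cannot reach a target is also standard for Markov decision processes; see \cite{CHJS}. We take this iteration scheme from the literature.

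In \cite{TC}, forcing is studied under partial observation, where closure under union fails. The results for full observation are quoted there from \cite{RC}. The present paper concerns full observation only.

Our contributions are the following.
\begin{enumerate}
\item We define a restriction of the plant to a set of states, under which a state where neither disabling nor forcing helps becomes an unmarked deadlock. Bad states and forcing states then need no bookkeeping.
\item We derive existence (Theorem~\ref{thm:sup}) and, for finite plants, synthesis (Theorem~\ref{thm:algorithm}) from one proposition with a two-paragraph proof. There is no separate proof of closure under union, and no external result is used. Maximality holds among all supervisory controls, finite-state or not.
\end{enumerate}
Theorems~\ref{thm:solvability} and~\ref{thm:sup} contain Theorems 1 and 2 and Proposition 1 of \cite{RC}. Theorem~\ref{thm:algorithm} gives the guarantees of Theorems 3--5 of \cite{RC} for a simpler algorithm. The algorithm printed in \cite{RC} needs a small repair in order to terminate. The Appendix, on which nothing else depends, derives its correctness from the same proposition.

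\paragraph*{Structure of the paper}
Section~\ref{section:setting} fixes the setting and Section~\ref{section:FC} characterizes the achievable languages. Section~\ref{section:supremal} contains the restriction, the key proposition, and the existence theorem. Section~\ref{section:algorithm} treats synthesis, Section~\ref{section:case} works through a case study, and Section~\ref{section:conclusions} concludes.

\section{Forcible Events and Forcing Supervisory Control}
\label{section:setting}

We use the model of \cite{RC}. A plant is a deterministic automaton $P=(Q,\Sigma,\delta,q_0,Q_m)$ with a finite event set $\Sigma$, a partial transition function $\delta$, closed language $L(P)$, and marked language $L_m(P)$. It may be blocking, and $Q$ has to be finite only for the algorithms. The uncontrollable events $\Sigma_u\subseteq\Sigma$ and the forcible events $\Sigma_f\subseteq\Sigma$ are arbitrary subsets and may overlap. The prefix closure of a language $K$ is $\overline{K}$. For $s\in L(P)$ and $K\subseteq L(P)$, write
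\begin{align*}
E_P(s)&=\{\sigma\in\Sigma\mid s\sigma\in L(P)\},\\
E_K(s)&=\{\sigma\in\Sigma\mid s\sigma\in\overline{K}\}\subseteq E_P(s).
\end{align*}

A {\em supervisory control} is a map $V:L(P)\to Pwr(\Sigma)$ such that, for every $s\in L(P)$,
\begin{equation}\label{eq:V}
\begin{split}
&\Sigma_u\subseteq V(s),\quad\text{or}\\
&V(s)\subseteq\Sigma_f\ \text{ and }\ V(s)\cap E_P(s)\neq\varnothing.
\end{split}
\end{equation}
The first alternative is disabling and the second is forcing. The closed-loop language $L(V/P)$ is the least language that contains $\epsilon$ and contains $s\sigma$ whenever it contains $s$ and $\sigma\in V(s)\cap E_P(s)$. For a specification $F\subseteq L_m(P)$, put $L_m(V/P)=L(V/P)\cap F$. An automaton or closed loop is {\em nonblocking} if its closed language is the prefix closure of its marked language.

\begin{problem}[Forcing supervisory control problem]\label{problem:fsc}
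For $\varnothing\neq F\subseteq L_m(P)$, find a supervisory control $V$ for which $V/P$ is nonblocking and $L_m(V/P)=F$.
\end{problem}

\begin{remark}
That a forcing decision contains an eligible event is stated in \cite{RC} in the text below its Equation (1). We have made it part of the formula. Without it, the decision $V(s)=\varnothing$ could stop uncontrollable events while forcing nothing.
\end{remark}

\section{Forcibly-Controllable Sublanguages}
\label{section:FC}

\begin{definition}[Forcibly-controllable sublanguage \cite{RC}]
A language $K\subseteq L_m(P)$ is {\em forcibly-controllable} if, for every $s\in\overline{K}$,
\begin{equation}\label{eq:FC}
E_P(s)\cap\Sigma_u\subseteq E_K(s)\quad\text{or}\quad\varnothing\neq E_K(s)\subseteq\Sigma_f.
\end{equation}
\end{definition}

In this form, the definition is (\ref{eq:V}) restricted to the eligible events. This is the content of the first theorem.

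\begin{theorem}[Solvability]\label{thm:solvability}
Let $\varnothing\neq F\subseteq L_m(P)$. Problem~\ref{problem:fsc} has a solution iff $F$ is forcibly-controllable.
\end{theorem}

\begin{proof}
A supervisory control $V$ is a solution iff $L(V/P)=\overline{F}$. Both languages are prefix-closed and contain $\epsilon$. By induction on length, they are equal iff
\begin{equation}\label{eq:local}
V(s)\cap E_P(s)=E_F(s)\quad\text{for all }s\in\overline{F}.
\end{equation}
If (\ref{eq:local}) holds, then intersecting (\ref{eq:V}) with $E_P(s)$ gives (\ref{eq:FC}) for $F$. Conversely, put $V(s)=E_F(s)$ if $\varnothing\neq E_F(s)\subseteq\Sigma_f$, and $V(s)=E_F(s)\cup\Sigma_u$ otherwise. This $V$ satisfies (\ref{eq:V}), and (\ref{eq:FC}) for $F$ gives (\ref{eq:local}).
\end{proof}

\section{Supremal Forcibly-Controllable Sublanguages}
\label{section:supremal}

Now let $F\subseteq L_m(P)$ be arbitrary. As usual, we may assume that
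\[
F=L_m(P).
\]
Indeed, replace $P$ by its product with a complete deterministic automaton that marks $F$, for instance the one with state set $\Sigma^*$. This leaves $L(P)$ unchanged, and hence also (\ref{eq:V}), (\ref{eq:FC}), and all closed loops. If $P$ is finite and $F$ is regular, the product can be taken finite.

\begin{definition}[Restricted plant]\label{defn:restriction}
Let $X\subseteq Q$. A state $q\in X$ is {\em threatened in $X$} if some uncontrollable transition of $P$ leads from $q$ out of $X$. The automaton $P_X$ has state set $X$ and inherits the transitions and marker states of $P$ within $X$, with two exceptions:
\begin{enumerate}
\item[(R1)] a threatened state loses its outgoing nonforcible transitions;
\item[(R2)] a threatened state that is then left without outgoing transitions loses its marking.
\end{enumerate}
The initial state is $q_0$; if $q_0\notin X$, both languages of $P_X$ are empty. By $\NB(X)\subseteq X$ we denote the set of states from which $P_X$ can reach one of its marker states in zero or more steps.
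\end{definition}

Let $\Fs$ be the union of all forcibly-controllable sublanguages of $F$, and let
\[
W=\{\delta(q_0,s)\mid s\in\overline{\Fs}\}
\]
be the set of states that they visit. We do not yet know that $\Fs$ is itself forcibly-controllable.

\begin{prop}\label{prop:key}
Let $F=L_m(P)$ and $W\subseteq X\subseteq Q$.
\begin{enumerate}
\item[(i)] $\Fs\subseteq L_m(P_X)$ and $W\subseteq\NB(X)$.
\item[(ii)] If $\NB(X)=X$, then $P_X$ is nonblocking, and $L_m(P_X)$ is forcibly-controllable and equal to $\Fs$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $K\subseteq F$ be forcibly-controllable, $s\in\overline{K}$, and $q=\delta(q_0,s)$. The state $q$ and its successors under $E_K(s)$ lie in $W\subseteq X$. If $q$ is threatened, some eligible uncontrollable event is therefore missing from $E_K(s)$, and (\ref{eq:FC}) gives $\varnothing\neq E_K(s)\subseteq\Sigma_f$. So (R1) removes no event of $E_K(s)$ at $q$, and (R2) does not apply to $q$. Hence every string of $K$ labels a path of $P_X$ from $q_0$ to a marker state of $P_X$. Every state of $W$ lies on such a path, for some $K$.

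(ii) Since $\NB(X)=X$, the automaton $P_X$ is nonblocking. Put $K=L_m(P_X)$ and let $s\in\overline{K}=L(P_X)$. Then $E_K(s)$ is the set of events leaving $q=\delta(q_0,s)$ in $P_X$. If $q$ is not threatened, this set contains $E_P(s)\cap\Sigma_u$. If $q$ is threatened, the set is contained in $\Sigma_f$ by (R1). It is also nonempty, since otherwise (R2) would give $q\notin\NB(X)$. Thus $K$ is a forcibly-controllable sublanguage of $F$, so $K\subseteq\Fs$. Equality follows from (i).
\end{proof}

Existence is the case $X=W$.

\begin{theorem}[Existence]\label{thm:sup}
For every plant $P$ and every $F\subseteq L_m(P)$, the language $\Fs$ is forcibly-controllable. Every supervisory control $V$ with $V/P$ nonblocking satisfies $\varnothing\neq L_m(V/P)\subseteq\Fs$. If $\Fs\neq\varnothing$, there is a supervisory control $V_{\sup}$ with $V_{\sup}/P$ nonblocking and $L_m(V_{\sup}/P)=\Fs$.\footnote{Theorem 2 of \cite{RC} prints $F$ in this equation, where $\Fs$ is meant.}
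\end{theorem}

\begin{proof}
Assume $F=L_m(P)$ as above. Proposition~\ref{prop:key}(i) gives $\NB(W)=W$, so $\Fs$ is forcibly-controllable by (ii).

The rest is Theorem~\ref{thm:solvability}. If $V/P$ is nonblocking, then $K=L_m(V/P)$ is nonempty and $V$ solves Problem~\ref{problem:fsc} for $K$, so $K\subseteq\Fs$. If $\Fs\neq\varnothing$, some $V_{\sup}$ has $L(V_{\sup}/P)=\overline{\Fs}$. Its marked language $\overline{\Fs}\cap F$ contains $\Fs$ and has the same prefix closure. It is therefore forcibly-controllable, and so equals $\Fs$.
\end{proof}

\begin{remark}
Closure under arbitrary unions is a special case: if $F$ is a union of forcibly-controllable languages, then $F=\Fs$.
\end{remark}

\section{Synthesizing the Maximally Permissive Supervisor}
\label{section:algorithm}

The set $W$ is not known in advance, but Proposition~\ref{prop:key} lets us approach it from above. This is Algorithm~\ref{alg:synthesis}.

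\begin{algorithm}
\caption{Synthesis with event forcing}\label{alg:synthesis}
\begin{algorithmic}[1]
\Require finite plant $P$, event sets $\Sigma_u$ and $\Sigma_f$
\Ensure supervisor $S$, with empty languages if $\Fs=\varnothing$
\State $X\gets Q$
\State \textbf{while} $\NB(X)\neq X$ \textbf{do} $X\gets\NB(X)$
\State \textbf{return} $S=P_X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Termination, correctness, and complexity]\label{thm:algorithm}
Let $P$ be finite and $F=L_m(P)$. Algorithm~\ref{alg:synthesis} terminates in time ${\cal O}(|Q|^2|\Sigma|)$. Its output $S$ is nonblocking, and $L_m(S)=\Fs$ is the largest forcibly-controllable sublanguage of $F$.
\end{theorem}

\begin{proof}
Each iteration removes a state, so $\NB$ is evaluated on at most $|Q|+1$ sets. An evaluation builds $P_X$ from the transitions of $P$ and searches backward from its marker states, in time ${\cal O}(|Q||\Sigma|)$. By Proposition~\ref{prop:key}(i), $W\subseteq X$ holds throughout. On exit $\NB(X)=X$, and Proposition~\ref{prop:key}(ii) applies.
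\end{proof}

Because $S$ is a subautomaton of $P$, their synchronous product has the languages of $S$. So if $\Fs\neq\varnothing$, then $S$ implements $V_{\sup}$, and it is the maximally permissive, forcibly-controllable, nonblocking supervisor.

\begin{remark}
As observed in \cite{RC}, forcible-controllability is not transitive: an event that was used for preemption may itself be removed later. For this reason the algorithm in \cite{RC} remembers where forcing took place. Here $P_X$ is always built from $P$, never from the previous iterate. A preempted transition thus remains visible, and only $X$ has to be stored.
\end{remark}

\begin{example}\label{ex:withdrawn}
Let $Q=\{0,1,2\}$, $q_0=0$, $Q_m=\{0\}$, $\Sigma=\{c,f,u\}$, $\Sigma_u=\{u\}$, and $\Sigma_f=\{f\}$, with transitions
\[
0\xrightarrow{f}1,\quad 1\xrightarrow{f}1,\quad 1\xrightarrow{c}0,\quad 0\xrightarrow{u}2,\quad 1\xrightarrow{u}2.
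\]
The first iteration removes state $2$. Both remaining states are now threatened, so (R1) removes $c$, and the second iteration removes state $1$. State $0$ then has nothing left to force. It loses its marking by (R2) and is removed as well. Hence $\Fs=\varnothing$.
\end{example}

\section{Case Study -- Small Manufacturing Line}
\label{section:case}

We revisit the two-machine line of \cite[Section 3.8]{WC} and \cite[Section VI]{RC}. Machine $i$ starts with the controllable event $a_i$ and ends with the uncontrollable event $b_i$. A state records whether each machine is idle (I) or busy (B), and the number of waiting parts. The only marker state is the initial state II0. Table~\ref{table:line} lists the transitions. The overflow states II2 and IB2 have none.

\begin{table}[htbp]
\caption{Transitions of the manufacturing line.}\label{table:line}
\centering
\begin{tabular}{c|cccc}
 & $a_1$ & $b_1$ & $a_2$ & $b_2$\\ \hline
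II0 & BI0 & & & \\
BI0 & & II1 & & \\
II1 & BI1 & & IB0 & \\
BI1 & & II2 & BB0 & \\
IB0 & BB0 & & & II0\\
BB0 & & IB1 & & BI0\\
IB1 & BB1 & & & II1\\
BB1 & & IB2 & & BI1
\end{tabular}
\end{table}

Let $\Sigma_f=\{a_2\}$. The first iteration removes II2 and IB2, after which BI1 and BB1 are threatened. State BI1 keeps $a_2$, whereas BB1 loses $b_2$ and is removed in the second iteration. The remaining seven states satisfy $\NB(X)=X$. If $b_2$ is forcible too, then BB1 keeps its transition to BI1 and eight states remain. These are the two forcing supervisors reported in \cite{RC}.

\section{Conclusions}
\label{section:conclusions}

For fully observed deterministic plants, rules (R1) and (R2) remove nothing that a forcibly-controllable sublanguage within $X$ uses, and they turn every remaining failure of control into blocking. The existence of the supremal forcibly-controllable sublanguage and, for finite plants and regular specifications, its computation both follow from these two facts. The worst-case bound is the same as in \cite{RC}; what has been simplified is the proof and the algorithm.

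\appendix[The Algorithm of Reniers and Cai]

Algorithm 1 of \cite{RC} maintains a state set $X$, a transition set $\delta'$, and a set $H$ of forcing states. Initially these are $Q$, $\delta$, and $\varnothing$. With its quantifiers over events read as ranging over defined transitions, one round is as follows.
\begin{enumerate}
\item[(a)] Let $B$ be the set of states of $X$ that cannot reach $Q_m$ by $\delta'$.
\item[(b)] Call $q\in X$ {\em critical} if it has an uncontrollable $\delta'$-transition into $B$. In one pass, simultaneously add each critical state to $H$ if it has a forcible $\delta'$-transition into $X\setminus B$, and to $B$ otherwise. Repeat until a pass leaves $B$ unchanged and every state of $H\setminus B$ has a forcible $\delta'$-transition into $X\setminus B$.
\item[(c)] Delete the states of $B$ from $X$ and $H$, along with their incident transitions. Delete the nonforcible transitions leaving states of $H$.
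\end{enumerate}
The algorithm stops after a round that changes neither $X$ nor $\delta'$, and returns $(X,\Sigma,\delta',q_0,Q_m\cap X)$.

As printed, it does not terminate on Example~\ref{ex:withdrawn}. The first round leaves $X=H=\{0,1\}$ and only the two $f$-transitions. In the second round $B=\{1\}$ and no state is critical, but state $0\in H\setminus B$ fails the exit test of (b) forever. The {\em repaired} algorithm also counts the states of $H$ as critical. This is the behavior that the accompanying text of \cite{RC} describes.

\begin{prop}
Let $P$ be finite and $F=L_m(P)$. The repaired algorithm terminates. The output of either version, when there is one, is nonblocking and has marked language $\Fs$.
\end{prop}

\begin{proof}
We claim that between rounds $W\subseteq X$, the set $H$ consists of the states threatened in $X$, and $\delta'$ consists of the transitions of $P_X$. This holds initially. During a round, write $Y=X\setminus B$. After (a) we have $Y\supseteq\NB(X)\supseteq W$ by Proposition~\ref{prop:key}(i). A state that a pass moves from $Y$ to $B$ is threatened in $Y$ and has no forcible transition into $Y$. It is thus outside $\NB(Y)\supseteq W$, so $W\subseteq Y$ is preserved.

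Every state of $H\cap Y$ is threatened in $Y$. Conversely, let $q$ be threatened in $Y$ after the last pass. Either $q$ is threatened in $X$, or all its uncontrollable transitions are in $\delta'$ and it was critical in that pass. In both cases $q\in H$. So (c) restores the claim.

In the final round $B=\varnothing$. The exit test of (b) shows that (R2) applies to no state, and then (a) gives $\NB(X)=X$. The output is therefore $P_X$, and Proposition~\ref{prop:key}(ii) applies.

With the repair, the first pass that leaves $B$ unchanged satisfies the exit test of (b). By the claim, a round that leaves $X$ unchanged also leaves $\delta'$ unchanged. As $Q$ is finite, the repaired algorithm terminates.
\end{proof}

\end{document}
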